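# A Width-Free PAC-Bayesian Bound for Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network is specified by the irreducible representations carried by its layers. Behboodi, Cesa and Cohen bounded its generalization error by a complexity that is quadratic in the multiplicities of these representations and cubic in the depth. We prove a PAC-Bayesian bound for the same networks whose complexity is a single sum over layers and representations. Each term is weighted by an *effective multiplicity*, which never exceeds the true one and can be bounded by norms, whatever the number of channels. For the trivial group, the result lowers Shamir's recent width-free sample complexity for deep ReLU networks from order $\epsilon^{-4}$ to $\epsilon^{-2}$, up to logarithms. For group convolutional networks over abelian groups, a construction from Reed–Muller codes shows that the joint dependence on depth, channels, group size and sample size is optimal up to subpolynomial factors.

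## 1 Introduction

Building a symmetry of the task into a network is expected to reduce the amount of data needed to train it. In the representation theoretic construction [CW16, CW17], the designer picks a compact group $H$ and, in each layer, a number of copies of each irreducible representation (irrep). A generalization bound should say what these choices cost.

Behboodi, Cesa and Cohen [BCC22] gave such a bound. It multiplies the Fourier norms of the kernels, summed over the layers, by a factor that is quadratic in the multiplicities and quadratic in the depth. We ask how much of this factor is necessary. The question is open even for ReLU networks without symmetry. There, the known bounds in terms of Frobenius and spectral norms that decay like $m^{-1/2}$ in the sample size $m$ depend on the width or grow exponentially with the depth. The bound of Shamir [Sha26] has neither drawback, but it decays like $m^{-1/4}$.

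**Contributions.** Theorem 4.1 covers every network treated in [BCC22]. It removes the quadratic factor in the depth, and it replaces the largest product of two multiplicities by one effective multiplicity for each irrep. Up to logarithms, its rate is $m^{-1/2}$ in general and $m^{-1}$ when the training margin loss is zero.

Theorem 4.2 is the corresponding bound on the Rademacher complexity. For the trivial group it has the norm dependence of [Sha26] at the rate $m^{-1/2}$.

Theorem 5.1 is a nearly matching lower bound. Consider ReLU group convolutional networks over a finite abelian group, with $n$ channels, depth $3\le L\le n$ and spectral norms at most one. Once $m\ge Ln^2|H|$, their Rademacher complexity is $\sqrt{Ln^2|H|/m}$, up to a factor $n^{o(1)}$ and a power of $\log m$.

## 2 Related Works

**Equivariant networks.** The effect of invariance on generalization is studied for general models in [SGSR17, PT23], and from a PAC-Bayesian viewpoint in [BO25]. The bound of [BCC22] is specific to the architecture and carries the perturbation argument of [NBS18] into the Fourier domain. We keep its parametrization. Dimension-free bounds for group convolutional networks with one hidden layer are given in [BC24]. The VC dimension of deep group convolutional networks, with no constraint on norms, is studied in [SLS24].

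**Generalization error for neural networks.** The spectrally normalized bound of [NBS18] contains the width. That of [BFT17] contains $(2,1)$-norms, which can exceed Frobenius norms by the square root of the width. The width-free bounds of [GRS18, Sel23] contain the product of all Frobenius norms. The bound of [DG19] is for smooth activations and fixed depth. The lower bounds we know under spectral norm constraints [GRS18, VSS22] give a sample complexity linear in the width, with no growth in the depth.

The closest work is [Sha26], and we use two of its ideas. Neurons are sampled according to their outgoing weights, as in approximate matrix multiplication [DKM06]. A control variate then makes the sampling variance proportional to the squared norm lost in the next layer, so that the variances telescope. In [Sha26] every weight of the compressed network is stored accurately, and there are of order $\epsilon^{-4}$ weights.

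We perturb these weights by large noise instead. This causes a bias at the activations, which we remove with the randomized telescoping sum that Daniely and Granot [DG24] used for one hidden layer (see also [RG15]). To keep the noise from accumulating over the layers, we shrink it along one invariant subspace per layer. Anisotropic Gaussian posteriors appear in [DR17, YJHJ26]. Our contribution to the upper bound is the choice of posterior, and the proof that these devices work together at any depth and in the Fourier domain. The lower bound uses the classical local decoder for Reed–Muller codes [Yek12].

## 3 Background

### 3.1 Preliminaries and notation

Inputs satisfy $\|x\|\le B$ in the Euclidean norm, and labels lie in $\{1,\dots,K\}$. The sample consists of $m\ge2$ independent draws from a distribution $\mathcal D$. The margin loss is
$$\mathcal L_\gamma(f)=\Pr_{(x,y)\sim\mathcal D}\Big(f(x)[y]\le\gamma+\max_{j\ne y}f(x)[j]\Big).$$
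Its empirical version is $\hat{\mathcal L}_\gamma$, and $\mathcal L=\mathcal L_0$. For a class $\mathcal H$ of real functions and independent uniform signs $\varsigma_i$, let
$$\mathfrak R_m(\mathcal H)=\sup_{\|x_1\|,\dots,\|x_m\|\le1}\mathbb E\sup_{f\in\mathcal H}\frac1m\sum_i\varsigma_if(x_i).$$

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $D(\cdot\|\cdot)$ for the KL divergence. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The letter $C$ denotes absolute constants.

### 3.2 Equivariant neural networks

**General model.** Let $\mathcal V_0,\dots,\mathcal V_L$ be finite-dimensional real orthogonal representations of a compact group $H$, with $L\ge2$ and $\mathcal V_L=\mathbb R^K$. A network with weights $\mathbb W=(W_1,\dots,W_L)$ computes
$$f_{\mathbb W}(x)=W_L\,\sigma_{L-1}\big(W_{L-1}\cdots\sigma_1(W_1x)\big).$$
Each $W_l:\mathcal V_{l-1}\to\mathcal V_l$ is linear and equivariant. Each $\sigma_l$ is 1-Lipschitz and homogeneous, meaning that $\sigma_l(\lambda z)=\lambda\sigma_l(z)$ for $\lambda\ge0$.

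Let $m_\psi(\mathcal A)$ be the multiplicity of the real irrep $\psi$ in a representation $\mathcal A$, and put $m_{l,\psi}=m_\psi(\mathcal V_l)$. Let $\Pi_\psi$ be the orthogonal projection onto the sum of the copies of $\psi$. It commutes with equivariant maps.

We use the real form of Schur's lemma, as presented in [BCC22]. In orthonormal bases adapted to the irreps, an equivariant map $M$ connects only copies of the same irrep. Its block from copy $i$ to copy $j$ is
$$\widehat M(\psi,j,i)=\sum_{r=1}^{c_\psi}w_{\psi,j,i,r}E_{\psi,r},\qquad c_\psi\in\{1,2,4\}.$$
The coefficients $w$ are free. The $E_{\psi,r}$ are fixed orthogonal matrices, mutually orthogonal in the Frobenius inner product. The squared norm of the coefficients belonging to $\psi$ is
$$p_\psi(M):=\sum_{j,i,r}w_{\psi,j,i,r}^2=\sum_{i,j}\frac{\|\widehat M(\psi,j,i)\|_F^2}{\dim_\psi}=\frac{\|\Pi_\psi M\|_F^2}{\dim_\psi}.$$

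**Channels.** Write each hidden layer as $\mathcal V_l=\mathcal F_l^{\,n_l}$, where $\sigma_l$ applies one map $\phi_l:\mathcal F_l\to\mathcal F_l$ to each of the $n_l$ *channels*. This is no restriction, since $n_l=1$ is always possible. Let $W_{l+1}^{(j)}$ be the restriction of $W_{l+1}$ to channel $j$. For $l<L$ and nonzero weights, define
$$\kappa_{l,\psi}=m_\psi(\mathcal F_l),\qquad \nu_l(\mathbb W)=\frac{\sum_{j=1}^{n_l}\|W_{l+1}^{(j)}\|_2^2}{\|W_{l+1}\|_2^2},\qquad \mu_{l,\psi}=\nu_l(\mathbb W)\,\kappa_{l,\psi}.$$
We call $\nu_l(\mathbb W)$ the *effective number of channels* and $\mu_{l,\psi}$ the *effective multiplicity*. Since $1\le\nu_l(\mathbb W)\le n_l$, we have $\mu_{l,\psi}\le m_{l,\psi}$. For the output layer, set $\mathcal F_L=\mathcal V_L$ and $\kappa_{L,\psi}=\nu_L(\mathbb W)=\mu_{L,\psi}=1$.

Finally, for any equivariant map $M$, put
$$|M|_l^2=\sum_\psi c_\psi\kappa_{l,\psi}\,p_\psi(M).$$
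The top eigenspace of $W_lW_l^\top$ is invariant, so it contains a copy of some irrep $\psi$. For this irrep $p_\psi(W_l)\ge\|W_l\|_2^2$, and hence $|W_l|_l\ge\|W_l\|_2$.

**Example.** In a group convolutional network, $H$ is finite, each hidden $\mathcal F_l$ is the regular representation $\mathbb R^H$, and the output is invariant. In the hidden layers $c_\psi\kappa_{l,\psi}=\dim_\psi$, and so $|W_l|_l=\|W_l\|_F$ in every layer. Write $r_l=\|W_l\|_F^2/\|W_l\|_2^2$ for the stable rank. Then $\nu_l(\mathbb W)\le\min(n_l,r_{l+1})$. The trivial group gives fully connected networks, with $\nu_l(\mathbb W)=r_{l+1}$.

## 4 PAC-Bayesian bound

**Theorem 4.1 (Width-free bound for equivariant networks).** *Fix $H$, $L$, $K\ge2$, the input and output representations, and the channel types $(\mathcal F_l,\phi_l)$. With probability at least $1-\delta$, for all numbers of channels, all nonzero equivariant weights and all $\gamma>0$,*
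$$\mathcal L(f_{\mathbb W})\le\hat{\mathcal L}_\gamma(f_{\mathbb W})+\sqrt{\hat{\mathcal L}_\gamma(f_{\mathbb W})\,\varepsilon}+\varepsilon,$$
*where*
$$\varepsilon=\frac Cm\left(\frac{B^2\prod_l\|W_l\|_2^2}{\gamma^2}\;\mathcal C(\mathbb W)\,\log^3(m)\log(mK)+\log\frac m\delta\right)$$
*and*
$$\mathcal C(\mathbb W)=\sum_{l=1}^L\sum_\psi c_\psi\,\mu_{l,\psi}\,\frac{p_\psi(W_l)}{\|W_l\|_2^2}=\sum_{l=1}^L\nu_l(\mathbb W)\frac{|W_l|_l^2}{\|W_l\|_2^2}.$$
*In particular, $\mathcal L(f_{\mathbb W})\le\hat{\mathcal L}_\gamma(f_{\mathbb W})+2\sqrt\varepsilon$.*

There is also a version for fixed norm budgets. Given numbers $\nu_l,\omega_l\ge1$ with $\nu_L=1$, call $\mathbb W$ *admissible* if
$$\|W_l\|_2\le1,\quad |W_l|_l^2\le\omega_l\quad(l\le L),\qquad \sum_j\|W_{l+1}^{(j)}\|_2^2\le\nu_l\quad(l<L).$$
Write $\mathcal C=\sum_l\nu_l\omega_l$, and note that $\mathcal C\ge L$.

**Theorem 4.2 (Rademacher complexity).** *The class $\mathcal H$ of admissible networks with scalar output, with any numbers of channels, satisfies*
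$$\mathfrak R_m(\mathcal H)\le C\log^{5/2}(m)\sqrt{\mathcal C/m}.$$
*Suppose instead that the $\phi_l$ are 1-Lipschitz with $\phi_l(0)=0$, but not necessarily homogeneous, and that $n_l\le n$. Then the bound holds with the extra factor $\big(1+\log\log(16n)/\log^2m\big)^{1/2}$.*

Both proofs approximate $f_{\mathbb W}$ by a random network whose size depends on the effective numbers of channels. Section 4.1 introduces these random networks and their prior. Section 4.2 states the approximation result. All proofs are in the supplementary material.

### 4.1 PAC-Bayesian Bounds for Randomized Networks

We use the PAC-Bayes theorem of [See02], in the relaxed form of [McA03].

**Lemma 4.3.** *Fix a prior $P$ and a loss with values in $\{0,1\}$. With probability at least $1-\delta$, the average true and empirical losses of every posterior $Q$ satisfy*
$$\mathcal L(Q)\le\hat{\mathcal L}(Q)+\sqrt{2\hat{\mathcal L}(Q)\varepsilon_Q}+2\varepsilon_Q,\qquad\varepsilon_Q=\frac{D(Q\|P)+\log((m+1)/\delta)}m.$$

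Fix an integer $T\ge1$ and a representation $\mathcal A$. A *Gaussian kernel* for layer $l$ is a random equivariant map $G:\mathcal A\to\mathcal F_l$ with density proportional to $\exp(-|G|_l^2/2)$. For an invariant subspace $\mathcal U\subseteq\mathcal A$, let $\Gamma_{\mathcal U}$ be the linear map that multiplies $\mathcal U$ by $2^{-T/2}$ and is the identity on $\mathcal U^\perp$. Put $d_l(\mathcal U)=\sum_\psi c_\psi\kappa_{l,\psi}m_\psi(\mathcal U)$.

**Lemma 4.4 (Gaussian kernels).** *Let $s\in\mathcal A$. If $l=L$, each coordinate of $Gs$ has mean zero and variance at most $\|s\|^2$. If $l<L$, then $\mathbb E\|Gs\|^2\le\|s\|^2$, and for every equivariant $M:\mathcal A\to\mathcal F_l$ and $\tau>0$,*
$$D\big(M+\tau G\Gamma_{\mathcal U}\,\big\|\,\tau G\big)\le\frac{|M|_l^2}{2\tau^2}+\frac T2\,d_l(\mathcal U).$$

Thus a posterior can be almost noiseless on a subspace $\mathcal U$ that the prior does not know. The cost does not depend on the dimension of $\mathcal A$.

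Noise placed before an activation creates a bias. The following unit, adapted from [DG24], removes nearly all of it. Let $\tau_t^2=2^{-t}/(64T)$ for $0\le t\le T$. Draw a level $t\in\{1,\dots,T\}$ with probability $\lambda_t=2^{-t}/(1-2^{-T})$, and draw independent Gaussian kernels $G_0,G_1,G_2$. The *unit with center $M$ and subspace $\mathcal U$* is the random function
$$u(s)=\phi_l(U_0s)+\lambda_t^{-1}\big(\phi_l(U_1s)-\phi_l(U_2s)\big),$$
where
$$U_0=M+\tau_0G_0\Gamma_{\mathcal U},\qquad U_1=M+\tau_tG_1\Gamma_{\mathcal U},\qquad U_2=M+\tau_{t-1}G_2\Gamma_{\mathcal U}.$$
Its parameters are $(t,U_0,U_1,U_2)$. A *prior unit* has $M=0$ and $\mathcal U=\{0\}$.

**Lemma 4.5 (Debiased units).** *For $l<L$ and every $s$,*
$$\|\mathbb Eu(s)-\phi_l(Ms)\|^2\le2^{-T}\|\Gamma_{\mathcal U}s\|^2,\qquad\mathbb E\|u(s)-\phi_l(Ms)\|^2\le\tfrac18\|\Gamma_{\mathcal U}s\|^2.$$
*The KL divergence of the unit from a prior unit is at most $128T^2|M|_l^2+2T\,d_l(\mathcal U)$.*

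For $\alpha>0$ we now define a prior $P_{\alpha,T}$ on functions $g:\mathcal V_0\to\mathcal V_L$. Draw positive integers $k_1,\dots,k_{L-1}$ independently, with $\Pr(k_l=k)=2^{-k}$. Put $\mathcal S_0=\mathcal V_0$ and $\mathcal S_l=\mathcal F_l^{\,Tk_l}$. Layer $l<L$ consists of independent prior units $u_{b,i}:\mathcal S_{l-1}\to\mathcal F_l$, arranged in batches $b\le T$ with $i\le k_l$. Starting from $s_0=x$, it computes
$$o_b=k_l^{-1/2}\big(u_{b,i}(s_{l-1})\big)_{i\le k_l},\qquad s_l=\big(2^{(b-T)/2}o_b\big)_{b\le T}.\tag{1}$$
The output is $g(x)=Us_{L-1}$, where $U=\sqrt\alpha\,G$ and $G$ is a Gaussian kernel for layer $L$. The prior does not depend on the numbers of channels $n_l$.

### 4.2 De-Randomization and Perturbation Bounds

**Lemma 4.6 (Perturbation bound).** *Let $0<\alpha\le10^{-4}$ and $2^T\ge L/\alpha$. For every admissible $\mathbb W$ there is a posterior $Q$ such that*
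$$D(Q\|P_{\alpha,T})\le800\,T^3\,\mathcal C/\alpha$$
*and, for all $\|x\|\le1$ and all coordinates $y$,*
$$\mathbb E_{g\sim Q}\big(g(x)[y]-f_{\mathbb W}(x)[y]\big)^2\le6000\,\alpha.$$

Under $Q$, each unit imitates a randomly chosen channel of $f_{\mathbb W}$. The subspace $\mathcal U$ carries the part of the signal on which the next weight matrix has large singular values. The rest of the signal is exposed to the full noise, but that matrix also removes at least half of its squared norm. The total squared norm lost along the network is bounded, and therefore so is the total noise.

To de-randomize, we take the coordinatewise median of $O(\log(mK))$ independent draws from $Q$. At each input it is within a quarter of the margin of $f_{\mathbb W}$, except with probability $1/m$. The usual comparison of margin losses [McA03, NBS18] then gives Theorem 4.1.

**Remarks on the generalization error.** Each irrep in each layer is charged separately. A large multiplicity for one irrep does not raise the weight of the others, and extra channels matter only to the extent that they increase the norms in $\mathcal C(\mathbb W)$. For group convolutional networks with $n$ channels,
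$$\mathcal C(\mathbb W)=\sum_l\nu_l(\mathbb W)\,r_l\le Ln^2|H|.$$
At a fixed width $h=n|H|$ the right side is $Lh^2/|H|$. This agrees with the $|H|^{-1/2}$ trend measured in [BCC22].

**Comparison to [BCC22].** Up to logarithms, the main theorem of [BCC22] has, in place of $\mathcal C(\mathbb W)$, the quantity
$$\Big(\sum_l\max_\psi\sqrt{c_\psi m_{l-1,\psi}m_{l,\psi}}\Big)^2\;\sum_l\sum_\psi\frac{p_\psi(W_l)}{\|W_l\|_2^2}.$$
If $p_\psi(W_l)\ne0$, then $\mu_{l,\psi}\le m_{l,\psi}\le m_{l-1,\psi}m_{l,\psi}$. So $\mathcal C(\mathbb W)$ is no larger, term by term. If all nonzero multiplicities equal $\bar m$ and all layers use the same irreps, it is smaller by a factor of at least $L^2\bar m$.

**Comparison to [Sha26].** Take the trivial group, scalar output, $L\ge3$, $\|W_l\|_2\le1$ and $\|W_l\|_F\le b_l$, with $b_l\ge1$. Let $F=\sum_{l\le L-2}b_l^2b_{l+1}^2$. Theorem 1 of [Sha26] gives $\mathfrak R_m\le\epsilon$ once $m\ge CF\epsilon^{-4}\log^3(2F/\epsilon)$. Here $\mathcal C\le3F$, so Theorem 4.2 requires only
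$$m\ge CF\epsilon^{-2}\log^5(2F/\epsilon).$$
This holds at every width for homogeneous activations such as the ReLU. For the other activations allowed in [Sha26], it holds at widths up to $\exp\exp(\log^2m)$.

The table lists the bounds on the generalization gap for group convolutional networks over an abelian group. It assumes $n$ channels, $B=1$, unit spectral norms and stable ranks $r$, and it omits logarithms.

| Result | Bound |
|---|---|
| [BCC22], main theorem | $\sqrt{L^3n^2r/(\gamma^2m)}$ |
| [BCC22], supplementary bound; [NBS18] for trivial $H$ | $\sqrt{L^3nr/(\gamma^2m)}$ |
| [Sha26], trivial $H$ and scalar output | $\big(Lr^2/(\gamma^4m)\big)^{1/4}$ |
| Theorem 4.1 | $\sqrt{L\min(n,r)\,r/(\gamma^2m)}$ |

## 5 A Lower Bound for Group Convolutional Networks

Let $\mathcal H_{L,n,H}$ be the class of ReLU group convolutional networks of depth $L$ with scalar output, at most $n$ regular channels in the input and in each hidden layer, and $\|W_l\|_2\le1$ for all $l$.

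**Theorem 5.1 (Shattering with unit spectral norms).** *There is an absolute constant $C$ with the following property. Let $H$ be a finite abelian group, let $n\ge C$ and $3\le L\le n$, and put $\Lambda=\exp(C\sqrt{\log n\log\log n})$. There are $M=\lceil Ln^2|H|/\Lambda\rceil$ points $x_i$ in the unit ball such that, for every $\varsigma\in\{\pm1\}^M$, some $f\in\mathcal H_{L,n,H}$ satisfies $\varsigma_if(x_i)\ge1/\Lambda$ for all $i$.*

For $m\ge M$, repeat each point $\lfloor m/M\rfloor$ times and fill the sample with zeros. A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. Hence $\mathfrak R_m\ge\sqrt{M/m}/(2\Lambda)$. Together with Theorem 4.2,
$$\frac1{2\Lambda^{3/2}}\sqrt{\frac{Ln^2|H|}m}\;\le\;\mathfrak R_m(\mathcal H_{L,n,H})\;\le\;C\log^{5/2}(m)\sqrt{\frac{Ln^2|H|}m}.$$
Here $\Lambda=n^{o(1)}$ does not depend on $L$, $H$ or $m$. For the trivial group, this shows that the products $b_l^2b_{l+1}^2$ are necessary when the budgets are equal, up to a subpolynomial factor.

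## 6 Conclusion

The generalization error of an equivariant network is controlled by one sum over layers and irreps, weighted by effective multiplicities. For group convolutional networks over abelian groups, the resulting worst-case rate is nearly attained.

The results have limitations. The constants are large and the product of spectral norms remains, so the bound describes scaling and is not a numerical certificate. Norms are measured from zero and not from an initialization. The lower bound leaves a factor $n^{o(1)}$ and does not cover non-abelian groups.

# Supplementary Material

## A Proof of Theorem 4.1

### A.1 Proof of Lemma 4.4: Gaussian Kernels

In any adapted orthonormal bases, the coefficients of $G$ are independent centered Gaussians with variances $1/(c_\psi\kappa_{l,\psi})$. Let $s_{\psi,i}$ be the component of $s$ in copy $i$ of $\psi$.

For $l=L$ and a unit vector $v$,
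$$\mathbb E\langle v,Gs\rangle^2=\sum_{\psi,j,i,r}c_\psi^{-1}\langle v_{\psi,j},E_{\psi,r}s_{\psi,i}\rangle^2\le\sum_{\psi,j,i}\|v_{\psi,j}\|^2\|s_{\psi,i}\|^2\le\|s\|^2.$$
For $l<L$, the pair $(j,r)$ takes $c_\psi\kappa_{l,\psi}$ values, so
$$\mathbb E\|Gs\|^2=\sum_{\psi,j,i,r}\frac{\|s_{\psi,i}\|^2}{c_\psi\kappa_{l,\psi}}\le\|s\|^2.$$

For the divergence, choose bases that are also adapted to $\mathcal U\oplus\mathcal U^\perp$. Right multiplication by $\Gamma_{\mathcal U}$ multiplies exactly $d_l(\mathcal U)$ coefficients by $2^{-T/2}$ and fixes the others. For $0<\eta\le1$,
$$D\big(N(w,\eta^2\sigma^2)\,\|\,N(0,\sigma^2)\big)\le\frac{w^2}{2\sigma^2}+\log\frac1\eta.$$
Summing over the coefficients gives the claim. ∎

### A.2 Proof of Lemma 4.5: Debiased Units

Put $S=\|\Gamma_{\mathcal U}s\|^2$ and $F_t=\mathbb E\phi_l(Ms+\tau_tG\Gamma_{\mathcal U}s)$. Then
$$\mathbb Eu(s)=F_0+\sum_{t=1}^T(F_t-F_{t-1})=F_T.$$
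The Lipschitz property and Lemma 4.4 give $\|F_T-\phi_l(Ms)\|^2\le\tau_T^2S\le2^{-T}S$.

We have $2^{-t}\le\lambda_t\le2^{1-t}$ and $\tau_{t-1}^2=2\tau_t^2$. Therefore
$$\mathbb E\|u(s)-\phi_l(Ms)\|^2\le2\tau_0^2S+2\sum_{t=1}^T\frac{3\tau_t^2S}{\lambda_t}\le(2+6T)\tau_0^2S\le\frac S8.$$

The level has the same law as in a prior unit. Conditioning on it and applying Lemma 4.4 three times bounds the divergence by
$$\frac{|M|_l^2}2\Big(\frac1{\tau_0^2}+\sum_{t=1}^T\frac{3\lambda_t}{2\tau_t^2}\Big)+\frac{3T}2d_l(\mathcal U)\le\frac{1+3T}{2\tau_0^2}|M|_l^2+2Td_l(\mathcal U).$$
Finally, $(1+3T)/(2\tau_0^2)\le128T^2$. ∎

### A.3 Proof of Lemma 4.6: The Posterior and Its Divergence

The posterior is a distribution on networks of the form (1). Along with it we construct equivariant maps $A_l:\mathcal S_{l-1}\to\mathcal V_l$ and invariant subspaces $\mathcal U_{l-1}\subseteq\mathcal S_{l-1}$, none of which depends on $x$. The vector $A_ls_{l-1}$ will approximate the preactivation of layer $l$. Start with $A_1=W_1$ and $\mathcal U_0=\{0\}$.

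**Sampling channels.** Fix $l<L$. Write $V=W_{l+1}$, and set $k=k_l=\lceil2\nu_l/\alpha\rceil$. Let $\pi_j$ be probabilities proportional to $\|V^{(j)}\|_2^2+1/n_l$. Then
$$\pi_j>0,\qquad\|V^{(j)}\|_2^2\le2\nu_l\pi_j\le\alpha k\pi_j.\tag{2}$$
Draw independent indices $J_{b,i}\sim\pi$ for $b\le T$ and $i\le k$. Define equivariant maps $R_b:\mathcal V_l\to\mathcal F_l^{\,k}$ by
$$(R_bv)_i=v_{J_{b,i}}\big/\sqrt{k\pi_{J_{b,i}}}.$$
They satisfy $\mathbb ER_b^\top R_b=I$.

Let $w\in\mathcal F_l^{\,k}$ be random, with the pairs $(J_{b,i},w_i)$ independent over $i$. Then $VR_b^\top w$ is a sum of $k$ independent terms. By (2), term $i$ has squared norm at most $\alpha\|w_i\|^2$. Hence
$$\operatorname{Var}(VR_b^\top w)\le\alpha\,\mathbb E\|w\|^2.\tag{3}$$

**The units.** Let $A_l^{[j]}$ be the component of $A_l$ that maps into channel $j$. Given the indices, draw the units independently. The unit $u_{b,i}$ has subspace $\mathcal U_{l-1}$ and center
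$$M_{b,i}=A_l^{[j]}/\sqrt{\pi_j},\qquad j=J_{b,i}.$$

**The next map.** From the batch outputs $o_b$ in (1), define $\zeta_0=0$ and
$$\zeta_b=VV^\top\zeta_{b-1}+VR_b^\top\big(o_b-R_bV^\top\zeta_{b-1}\big).\tag{4}$$
With $N_b=V(I-R_b^\top R_b)V^\top$, this reads $\zeta_b=N_b\zeta_{b-1}+VR_b^\top o_b$. Thus $\zeta_T=A_{l+1}s_l$, where $A_{l+1}$ is defined to act on batch $b$ by
$$2^{(T-b)/2}N_T\cdots N_{b+1}VR_b^\top.$$

**The next subspace.** Let $\Theta$ be the spectral projection of $V^\top V$ for the eigenvalues above $1/2$. It is equivariant. Since $\|V\|_2\le1$,
$$\Theta\preceq2V^\top V,\qquad I-\Theta\preceq2(I-V^\top V).\tag{5}$$
Let $R=(2^{(b-T)/2}R_b)_{b\le T}:\mathcal V_l\to\mathcal S_l$, and let $\mathcal U_l$ be the range of $R\Theta$.

After the last hidden layer, take the output matrix $U=A_L+\sqrt\alpha\,G$. This defines $Q$. The maps $A_l$ and the subspaces $\mathcal U_l$ depend only on $\mathbb W$ and the indices.

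**The divergence.** For fixed $v$, applying (3) to $w=R_bV^\top v$ gives $\mathbb E\|N_bv\|^2\le\alpha\|v\|^2$. Since $N_b$ commutes with $\Pi_\psi$, it follows that $\mathbb E\,p_\psi(N_bM)\le\alpha\,p_\psi(M)$ for every fixed equivariant $M$. Also $\mathbb E\,p_\psi(VR_b^\top)=p_\psi(V)$. The batches are independent, so
$$\mathbb E\,p_\psi(A_{l+1})\le\sum_{b=1}^T(2\alpha)^{T-b}p_\psi(V)\le2p_\psi(W_{l+1}).$$
An equivariant map cannot increase multiplicities. By (5),
$$m_\psi(\mathcal U_l)\le\operatorname{tr}(\Pi_\psi\Theta)/\dim_\psi\le2p_\psi(W_{l+1}).$$
Therefore $\mathbb E|A_l|_l^2\le2\omega_l$ and $d_l(\mathcal U_{l-1})\le2\omega_l$ for all $l$. Moreover,
$$\mathbb E|M_{b,i}|_l^2=\mathbb E\sum_j|A_l^{[j]}|_l^2=\mathbb E|A_l|_l^2.$$

By convexity, $D(Q\|P_{\alpha,T})$ is at most the expected divergence given all the indices. Given the indices, the units and the output matrix are independent, so their divergences add. Fixing $k_l$ costs $k_l\log2$, and the output matrix costs $|A_L|_L^2/(2\alpha)$. Lemma 4.5 and $k_l\le3\nu_l/\alpha$ now give
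$$D(Q\|P_{\alpha,T})\le\sum_{l<L}\Big(k_l+Tk_l(256T^2+4T)\omega_l\Big)+\frac{\omega_L}\alpha\le\frac{800T^3\mathcal C}\alpha.$$

### A.4 Proof of Lemma 4.6: Perturbation Analysis

Fix $\|x\|\le1$. Let $z_l$ be the preactivations of $f_{\mathbb W}$, so that $z_L=f_{\mathbb W}(x)$. Define
$$\tilde z_l=A_ls_{l-1},\qquad a_l=\sigma_l(\tilde z_l),\qquad\Delta_l=\|a_l\|^2-\|W_{l+1}a_l\|^2\ge0,\qquad S_l=\|\Gamma_{\mathcal U_l}s_l\|^2.$$
All moments below are finite, since the indices and levels take finitely many values and the remaining randomness is Gaussian.

**One layer.** Condition on all layers before $l$. Abbreviate $a=a_l$, $\Delta=\Delta_l$ and $S=S_{l-1}$, which are now fixed. The pairs $(J_{b,i},u_{b,i})$ are independent and identically distributed. By homogeneity,
$$k^{-1/2}\phi_l(M_{b,i}s_{l-1})=(R_ba)_i.\tag{6}$$
Write $o_b=R_ba+\xi_b$. Lemma 4.5 gives $\mathbb E\|\xi_b\|^2\le S/8$.

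The vector $e=\mathbb ER_b^\top\xi_b$ does not depend on $b$. Its $j$-th channel is $\sqrt{\pi_j}$ times the bias of a unit with index $j$. So Lemma 4.5 also gives
$$\|e\|^2\le2^{-T}S.\tag{7}$$

Equation (4) becomes
$$\zeta_b=VV^\top\zeta_{b-1}+VR_b^\top\big(R_b(a-V^\top\zeta_{b-1})+\xi_b\big).$$
Given the earlier batches, $\zeta_b$ has mean $V(a+e)$, whatever the value of $\zeta_{b-1}$. By (3), the variance $v_b=\operatorname{Var}\zeta_b$ satisfies
$$v_b\le\alpha\big(2\,\mathbb E\|a-V^\top\zeta_{b-1}\|^2+S/4\big),\qquad b\ge1.$$
We have $\|(I-V^\top V)a\|^2\le\Delta$, because $0\preceq I-V^\top V\preceq I$. So for $b\ge2$,
$$\mathbb E\|a-V^\top\zeta_{b-1}\|^2\le\|a-V^\top V(a+e)\|^2+v_{b-1}\le2\Delta+S+v_{b-1}.$$
The final bound also holds for $b=1$ if we set $v_0=\|a\|^2$. Hence $v_b\le\alpha(4\Delta+3S)+v_{b-1}/2$. Since $\tilde z_{l+1}=\zeta_T$, we obtain
$$\mathbb E\tilde z_{l+1}=V(a+e),\qquad\operatorname{Var}\tilde z_{l+1}\le\alpha(8\Delta+6S)+2^{-T}\|a\|^2.\tag{8}$$

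Next, write $s_l=R\Theta a+R(I-\Theta)a+\xi$, where $\xi=(2^{(b-T)/2}\xi_b)_b$. We have $\mathbb E\|\xi\|^2\le S/4$, and $\mathbb E\|Rv\|^2\le2\|v\|^2$ for fixed $v$. The map $\Gamma_{\mathcal U_l}$ is a contraction and multiplies the first summand by $2^{-T/2}$. By (5), $\|(I-\Theta)a\|^2\le2\Delta$. Therefore
$$\mathbb ES_l\le6\cdot2^{-T}\|a\|^2+12\Delta+\tfrac34S,\qquad\mathbb E\|s_l\|^2\le4\|a\|^2+\tfrac12S.\tag{9}$$

**All layers.** From now on expectations are unconditional. Put
$$Z_l=\mathbb E\|\tilde z_l\|^2,\qquad\rho_l=8\,\mathbb E\Delta_l+8\,\mathbb ES_{l-1}+\frac{Z_l}L,\qquad\rho=\sum_{l=1}^{L-1}\rho_l,\qquad\Sigma=\sum_{l=0}^{L-1}\mathbb ES_l.$$
Recall that $\|a_l\|\le\|\tilde z_l\|$ and $2^{-T}\le\alpha/L$. Combine (7) and (8) with the inequality $\|u+w\|^2\le(1+\frac1L)\|u\|^2+(1+L)\|w\|^2$. For every fixed vector $v$, this gives
$$\mathbb E\|\tilde z_{l+1}-v\|^2\le\Big(1+\frac1L\Big)\mathbb E\|W_{l+1}a_l-v\|^2+\alpha\rho_l.\tag{10}$$

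First take $v=0$, and let $Y_l=Z_l+\sum_{i<l}\mathbb E\Delta_i$. Since $\mathbb E\|W_{l+1}a_l\|^2\le Z_l-\mathbb E\Delta_l$, we get $Y_{l+1}\le(1+\frac1L)Y_l+\alpha\rho_l$. As $Y_1\le1$,
$$Y:=\max_{l\le L}Y_l\le3(1+\alpha\rho).$$
Summing (9) over the layers and using $S_0\le1$ gives $\Sigma\le1+13Y+\frac34\Sigma$. Hence
$$\Sigma\le4+52Y,\qquad\rho\le9Y+8\Sigma\le32+425Y.$$
Thus $Y\le3+96\alpha+1275\alpha Y$. For $\alpha\le10^{-4}$ this forces $Y\le4$, and then $\Sigma\le212$ and $\rho\le1732$.

Now take $v=z_{l+1}$ in (10). We have $\|W_{l+1}a_l-z_{l+1}\|\le\|\tilde z_l-z_l\|$ and $\tilde z_1=z_1$. It follows that
$$\mathbb E\|\tilde z_L-z_L\|^2\le3\alpha\rho\le5196\alpha.$$
Finally, $g(x)=\tilde z_L+\sqrt\alpha\,Gs_{L-1}$. By Lemma 4.4 and (9), the last term adds at most $\alpha(4Y+\Sigma/2)\le122\alpha$ to the mean squared error of each coordinate. This proves Lemma 4.6. ∎

### A.5 De-Randomization

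Divide the inputs by $B$, and divide each $W_l$ by its spectral norm. By homogeneity, this replaces $\gamma$ by $\bar\gamma=\gamma/(B\prod_l\|W_l\|_2)$. The resulting network $f$ is admissible for $\nu_l=\nu_l(\mathbb W)$ and $\omega_l=|W_l|_l^2/\|W_l\|_2^2$, so that $\mathcal C=\mathcal C(\mathbb W)$.

If $\bar\gamma\ge2$, the empirical margin loss is one. If $\mathcal C/\bar\gamma^2>m$, then $\varepsilon\ge1$. The theorem is trivial in both cases, so we may assume $L/m\le\bar\gamma^2\le4$.

Let $T=\lceil\log_2(2\cdot10^6m)\rceil$, and let $N$ be the least odd integer with $N\ge3\log(mK)$. A hypothesis is a tuple $(i,g_1,\dots,g_N)$. Its loss at $(x,y)$ is one if the coordinatewise median of $g_1(x),\dots,g_N(x)$ has margin at most $500\cdot2^{-i/2}$, and zero otherwise. Under the prior, $i$ is uniform on $\{14,\dots,T\}$ and the $g_j$ are independent draws from $P_{2^{-i},T}$. Neither the prior nor the loss depends on $\mathbb W$ or $\gamma$.

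Choose $\alpha=2^{-i}$ with $\bar\gamma^2/(2\cdot10^6)<\alpha\le\bar\gamma^2/10^6$. Then $L/\alpha\le2^T$ and $14\le i\le T$. Let $\tilde Q$ fix this $i$ and draw the $g_j$ independently from the posterior of Lemma 4.6. Its divergence from the prior is at most
$$\log T+800NT^3\mathcal C/\alpha.$$

Fix $x$. By Markov's inequality, a given coordinate of $g_j(x)$ differs from that of $f(x)$ by more than $250\sqrt\alpha$ with probability at most $1/10$. The median does so with probability at most $2^N10^{-N/2}\le e^{-N/3}\le1/(mK)$.

So, with probability at least $1-1/m$, the margins of the median and of $f$ differ by at most $500\sqrt\alpha$. Since $1000\sqrt\alpha\le\bar\gamma$,
$$\mathcal L(f)\le\mathcal L(\tilde Q)+\frac1m,\qquad\hat{\mathcal L}(\tilde Q)\le\hat{\mathcal L}_{\bar\gamma}(f)+\frac1m.$$
Apply Lemma 4.3 and use $\varepsilon_{\tilde Q}\ge1/m$. This yields
$$\mathcal L(f)\le\hat{\mathcal L}_{\bar\gamma}(f)+\sqrt{2\hat{\mathcal L}_{\bar\gamma}(f)\,\varepsilon_{\tilde Q}}+6\varepsilon_{\tilde Q}.$$
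For a large enough absolute constant $C$ we have $6\varepsilon_{\tilde Q}\le\varepsilon$, which proves Theorem 4.1. ∎

## B Proof of Theorem 4.2

Admissible networks are bounded by one on the unit ball, so we may assume $m\ge\max(L,4)$. Fix $x_1,\dots,x_m$, and use the empirical metric $\big(\frac1m\sum_i(f(x_i)-g(x_i))^2\big)^{1/2}$. Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H$ in this metric.

For $m^{-1/2}\le\epsilon\le1$, apply Lemma 4.6 with $\alpha=\epsilon^2/12000$ and $T=\lceil\log_2(12000m^2)\rceil$. Write $P=P_{\alpha,T}$. For $f\in\mathcal H$, let $\mathcal B_f$ be the closed ball of radius $\epsilon$ around $f$. By Markov's inequality, the posterior $Q$ of $f$ has $Q(\mathcal B_f)\ge1/2$. The data processing inequality gives
$$D(Q\|P)\ge Q(\mathcal B_f)\log\frac1{P(\mathcal B_f)}-\log2.$$
Hence $P(\mathcal B_f)\ge\exp(-CT^3\mathcal C/\epsilon^2)$.

Balls whose centers are more than $2\epsilon$ apart are disjoint, and a maximal set of such centers is a $2\epsilon$-cover. So $\log\mathcal N(2\epsilon)\le CT^3\mathcal C/\epsilon^2$.

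Dudley's inequality, in the form of [SST10], bounds the Rademacher average of a class bounded by one by
$$4\epsilon_0+\frac{12}{\sqrt m}\int_{\epsilon_0}^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon.$$
Taking $\epsilon_0=2/\sqrt m$ proves the first claim.

**Activations that are not homogeneous.** The proof of Lemma 4.6 used homogeneity only for $\phi_l(0)=0$ and for (6). We restore (6) as follows.

Round each $\pi_j$ down to a power of two. While the total is below one, double a smallest entry. The deficit is always a multiple of the smallest entry, so this ends with a probability vector. Each new entry is at least half the old one, so (2) holds once $k_l$ is doubled. The new entries are powers of two in $[1/(4n^2),1]$.

Give each unit a label $\pi$ from this set of powers of two, and let it use the 1-Lipschitz activation $v\mapsto\phi_l(\sqrt\pi\,v)/\sqrt\pi$. The label is uniform under the prior and equals $\pi_{J_{b,i}}$ under the posterior. Then (6) holds, and Sections A.2 and A.4 apply unchanged. The divergence grows by at most $\log\log_2(8n^2)$ per unit. So $T^3$ is replaced by $C(T^3+T\log\log(16n))$ in the covering bound, which proves the second claim. ∎

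## C Proof of Theorem 5.1

The network stores the labels in codewords. An input selects a layer, a frequency, a codeword and a position. The last two hidden layers then recover the bit at that position from many disjoint parity checks at once, which produces a large margin.

Let $t=\lceil\sqrt{\log n/\log\log n}\,\rceil$. Let $q$ be the largest power of two with $9q^t\le n$, and put $N=q^t$. For large $n$ we have $q\ge8t^2$ and $n/N\le9\cdot2^t$. Moreover,
$$q,\quad(2t)^t,\quad n/N\quad\text{are all at most }\exp\big(C\sqrt{\log n\log\log n}\big).\tag{11}$$

### C.1 The Code

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and index $\mathbb R^N$ by $\mathbb F_q^t$. Define $h_u(\xi)=(-1)^{\operatorname{Tr}\langle u,\xi\rangle}$. The matrix $\mathsf H$ with columns $h_u/\sqrt N$ is symmetric and orthogonal. With $\odot$ denoting the entrywise product, every $c\in\mathbb R^N$ satisfies
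$$\big(\mathsf H(h_u\odot\mathsf Hc)\big)(v)=c(u+v).\tag{12}$$

Put $k=\lfloor(q-2)/t\rfloor+1$, so that $k\ge q/(2t)\ge4t$. A *codeword* is a vector $c(u)=(-1)^{\operatorname{Tr}F(u)}$, where $F$ is a polynomial over $\mathbb F_q$ of degree less than $k$ in each of $t$ variables.

The total degree of $F$ is at most $q-2$, and $\sum_{\lambda\in\mathbb F_q}\lambda^j=0$ for $0\le j\le q-2$. So $F$ sums to zero on every affine line. For every line $\ell$ through the origin, we get
$$c(u)=\prod_{v\in\ell\setminus\{0\}}c(u+v).\tag{13}$$

A *table* is a matrix $\mathsf C$ whose $N$ columns $c_i$, $i\in\mathbb F_q^t$, are codewords. Call it *good* if $\|\mathsf Hc_i\|_\infty\le q$ for all $i$ and $\|\mathsf C\|_2\le q\sqrt N$.

**Lemma C.1.** *There is a set $\Omega$ of at least $N^2/(3(2t)^t)$ pairs $(i,u)$ such that every sign pattern on $\Omega$ equals $(c_i(u))_{(i,u)\in\Omega}$ for some good table.*

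*Proof.* Choose the $N$ polynomials independently and uniformly. Any $k$ points can be interpolated in total degree $k-1$, so the entries of each $c_i$ are $k$-wise independent uniform signs.

Since $k\ge4t$, each entry of $\mathsf Hc_i$ has the same moment of order $4t$ as a normalized sum of independent signs. This moment is at most $(4t)^{2t}$. Hence some entry of $\mathsf H\mathsf C$ exceeds $q$ in absolute value with probability at most
$$N^2(4t)^{2t}q^{-4t}=(4t/q)^{2t}\le1/4.$$

The matrix Chernoff bound [Tro12, Theorem 1.1] implies that independent $N\times N$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i=I$ satisfy $\Pr(\|\sum_iX_i\|_2\ge s)\le N(e/s)^s$ for $s\ge1$. Take $X_i=c_ic_i^\top/N$ and $s=q^2$. Then $\|\mathsf C\|_2>q\sqrt N$ has probability at most $q^{t-q^2}\le1/4$. So the table is good with probability at least $1/2$.

Fix $\mathcal I\subseteq\mathbb F_q$ of size $k$. Evaluation on $\mathcal I^t$ is a bijection from our space of polynomials to $\mathbb F_q^{\mathcal I^t}$. The $M_0=Nk^t$ signs $c_i(u)$ with $u\in\mathcal I^t$ are therefore independent and uniform. It follows that good tables realize at least $2^{M_0-1}$ patterns on these pairs.

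This number exceeds $\sum_{j<\lfloor M_0/2\rfloor}\binom{M_0}j$. By the Sauer–Shelah lemma, good tables shatter a set of $\lfloor M_0/2\rfloor$ pairs. Finally, $M_0\ge N^2/(2t)^t$. ∎

For a good table, let $A=\mathsf H\mathsf C\mathsf H/(q\sqrt N)$. Then $\|A\|_2\le1$ and $Ah_i=\mathsf Hc_i/q\in[-1,1]^N$.

### C.2 One Table for Each Frequency

Choose one character $\chi$ of $H$ from each set $\{\chi,\bar\chi\}$. This gives at least $|H|/2$ characters. Let $\varphi_\chi=\operatorname{Re}\chi$. Then $|\varphi_\chi|\le1$, so the mean $\theta_\chi$ of $|\varphi_\chi|$ over $H$ is at least the mean of $\varphi_\chi^2$. Hence $\theta_\chi\ge1/2$.

Let $\Pi_\chi$ be the orthogonal projection of $\mathbb R^H$ onto the span of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$. These projections are equivariant and have mutually orthogonal ranges. Given one good table for each $\chi$, with matrix $A_\chi$, the map
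$$\mathbf A=\sum_\chi A_\chi\otimes\Pi_\chi$$
is a group convolution on $N$ channels with $\|\mathbf A\|_2\le1$. It satisfies
$$\mathbf A(h_i\otimes\varphi_\chi)=q^{-1}\mathsf Hc_i\otimes\varphi_\chi,\tag{14}$$
where $c_i$ is taken from the table of $\chi$.

Apart from these maps and sums or averages over $H$, all linear maps below only mix channels, in the same way at every element of $H$. They are therefore equivariant.

### C.3 One Family of Tables for Every Three Layers

First suppose $L\ge6$, and let $\beta=\min(N,\lfloor L/3\rfloor-1)$. Since $L\le n$ and $9N\le n$, we have $\beta\ge LN/n$. Choose maps $\mathbf A_1,\dots,\mathbf A_\beta$ as above, each with its own tables.

Write $v_+$ for the ReLU of $v$, and $v_-=(-v)_+$. The inputs are indexed by tuples $(b,\chi,i,u)$ with $b\le\beta$ and $(i,u)\in\Omega$. Put $a=h_i\otimes\varphi_\chi$ and $p=h_u\otimes\varphi_\chi$. The input consists of four nonnegative registers:

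- an address $X=(a_+,a_-)$;
- a query $(p_+,p_-)$;
- a result $Z=0$, with $2N$ channels;
- a selector with $\beta$ channels, of which channel $b$ is the constant $\sqrt{2N}$ and the others are zero.

Its norm is at most $2\sqrt{N|H|}$.

Let $O(X,Y)=(X+Y,X-Y)/\sqrt2$, an orthogonal map, and let $\Phi(X,Y)=O\big((O(X,Y))_+\big)$. Entrywise,
$$\Phi(X,0)=(X,0)\ \text{ if }X\ge0,\qquad\Phi(X,Y)=\tfrac12(X+Y,X+Y)\ \text{ if }0\le X\le Y.\tag{15}$$

The network begins with $\beta$ blocks. Block $j$ performs three steps, each containing one ReLU layer.

1. Remove selector channel $j$ and spread it isometrically over $2N$ equal channels $Y=(Y',Y'')$. All entries of $Y$ are one if $j=b$, and zero otherwise. Replace $(X,Y)$ by $\Phi(X,Y)$.
2. Compute $w=\mathbf A_j(Y'-Y'')/\sqrt2$, and replace $Y$ by $(w_+,w_-)/\sqrt2$.
3. Replace $Z$ by the first component of $\Phi(Z,Y)$, and discard the second.

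Registers not involved in a step are nonnegative and pass through its ReLU unchanged. Each linear map between consecutive ReLU layers is a composition of maps of norm at most one. At most $9N\le n$ channels are in use.

If $j\ne b$, then $Y=0$ throughout the block, and by (15) the block changes neither $X$ nor $Z$. When block $b$ is reached, we therefore still have $X=(a_+,a_-)\le1$ and $Z=0$. Put $d=\mathbf A_ba$. Step 1 gives $Y'-Y''=a/2$, step 2 gives $Y=(d_+,d_-)/4$, and step 3 gives $Z=(d_+,d_-)/8$.

So after $3\beta$ hidden layers, the pair $(d,p)$ is the image of the current layer under an equivariant map of norm at most $C$.

If $3\le L\le5$, use no blocks, set $\beta=1$, and compute $d=\mathbf A_1(a_+-a_-)$ directly from the input. Again $(d,p)$ is obtained by a map of norm at most $C$, and $\beta\ge LN/n$.

### C.4 Decoding

The next hidden layer holds the $4N$ channels $(\pm p\pm d)_+$. By (14), $d=q^{-1}\mathsf Hc_i\otimes\varphi_\chi$, where $c_i$ comes from the table of $(b,\chi)$. That table is good, so $|d|\le|p|$ entrywise. Therefore
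$$\frac{|p+d|-|p-d|}2=q^{-1}(h_u\odot\mathsf Hc_i)\otimes|\varphi_\chi|,\qquad\frac{|p+d|+|p-d|}2=\mathbf 1\otimes|\varphi_\chi|.$$
Both left sides are linear in the hidden layer. Average them over $H$, and apply $q\mathsf H$ to the first. By (12), this produces, for each $v\in\mathbb F_q^t$, two constant channels with values $\theta_\chi c_i(u+v)$ and $\theta_\chi$. The map so far has norm at most $Cq$.

There are $N'=(N-1)/(q-1)\ge N/q$ lines through the origin. For each such line $\ell$, put
$$S_\ell=\sum_{v\in\ell\setminus\{0\}}\frac{1-c_i(u+v)}2\in\{0,\dots,q-1\}.$$
For each $\ell$, the last hidden layer holds the $q$ constant channels $\theta_\chi$ and $\theta_\chi(S_\ell-j)_+$, $0\le j\le q-2$. This takes $qN'\le2N$ channels.

The preactivations for $\ell$ involve only the channels indexed by $\ell\setminus\{0\}$, with coefficients at most $q$ in absolute value. These index sets are disjoint, so this part of the map is block diagonal and has norm at most $2q^2$. The whole weight matrix of the layer has norm at most $Cq^3$.

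For integers $0\le S\le q-1$,
$$(-1)^S=1-2S_++4\sum_{j=1}^{q-2}(-1)^{j-1}(S-j)_+.$$
By (13), $(-1)^{S_\ell}=c_i(u)$ for every $\ell$. The output layer forms this combination for each line, sums over the lines and over $H$, and divides by $\sqrt{N'|H|}$. It has norm at most $4\sqrt q$, and its value is
$$\theta_\chi\sqrt{N'|H|}\;c_i(u).$$

The depth is $3\beta+3$ with blocks and $3$ without. We reach depth $L$ by prepending identity layers, which fix the nonnegative input. Divide the inputs by $2\sqrt{N|H|}$, and divide the last three weight matrices by the bounds on their norms. The network now lies in $\mathcal H_{L,n,H}$. Its output at $(b,\chi,i,u)$ has sign $c_i(u)$ and absolute value at least $1/(Cq^4)$.

The tables for different pairs $(b,\chi)$ can be chosen separately. By Lemma C.1, every sign pattern is therefore realized on a set of at least
$$\frac{LN}n\cdot\frac{|H|}2\cdot\frac{N^2}{3(2t)^t}$$
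points. By (11), this number is at least $Ln^2|H|/\Lambda$ and the margin is at least $1/\Lambda$, provided the constant in $\Lambda$ is large enough. ∎
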